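# Sharp Insurance from Wrong Predictions: The Minimax Cost of Guaranteeing Individual Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster that accepts bets at its own odds lets decision makers act as if each individual prediction were correct (Zhao and Ermon, 2021). It can stay solvent by widening its forecast intervals, but decision makers pay for the width. We determine the minimax cost of this insurance when the true probabilities come from a given model class and the bettors may know them exactly. For every class bounded away from 0 and 1, the cost equals the minimax regret of adversarial online least squares up to a constant factor, and intervals of zero width attain it. For a $d$-dimensional linear model, insuring $T$ forecasts costs $(d/4+o(1))\log T$, whereas probabilities that ignore the bets cost $\Omega(\sqrt T)$. We also show that any forecaster can be post-processed to have nearly minimax cost. On every sequence this adds only $O(\log T)$ to its total squared error, which is optimal.

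## 1 Introduction

A patient or a traveler who relies on a probability forecast cares about one prediction, their own. Its correctness can rarely be certified from data (Barber, 2020). Zhao and Ermon (2021) proposed that the forecaster insure the prediction instead. The forecaster announces a probability interval and accepts bets at its endpoints. With a suitable bet, each decision maker obtains a guaranteed utility whether or not the forecast is right.

The mechanism is useful only if the forecaster stays solvent and the intervals are narrow. Zhao and Ermon proved that solvency can always be achieved by adjusting the width, and observed narrow intervals in experiments. They did not bound the width, and it was not known what the insurance has to cost.

To see the difficulty, suppose an airline estimates the delay probability of a route by the frequency of past delays. After $t$ flights its error is of order $1/\sqrt t$. Suppose Carol knows that the true probability is 50%, and stakes one dollar per flight in the direction of the error. Over a million flights she expects to collect about 800 dollars, which must come from the airline or from premiums. A better estimator changes only the constant. This suggests that the cost of insurance is the total absolute error of the forecasts.

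We show that the cost can be far smaller. Carol's bets reveal information, and she cannot profit without placing them. If the airline tracks the average of *the outcome plus half the stake*, it can accept all bets with no premium, and its expected loss over the million flights is below 34 dollars against any betting strategy.

Our main theorem gives the general answer. The minimax cost of insuring a model class is, up to a constant, its minimax regret in online regression with *adversarial* labels, even though the outcomes are random and the model is correct. The constant depends only on how far the probabilities stay from 0 and 1. With no such condition, a class can be insured at vanishing average cost if and only if it is online learnable.

A forecaster that learns from bets can also be misled by them, and distorted forecasts lead to bad decisions. Our second theorem removes this conflict. It combines any base forecaster with any insurer, keeping the accuracy of the first up to an additive $4\log(1+T)$ and essentially twice the cost of the second. Both guarantees hold on every sequence, and a version of the result holds for arbitrary outcome spaces.

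## 2 Background

### 2.1 Decision Making with Bets

We use the betting protocol of Zhao and Ermon (2021), with stakes scaled to $[-1,1]$ and with zero width allowed.

**Protocol 1: Insured Forecasts.** For $t=1,\dots,T$:

1. Nature shows a context $x_t\in\mathcal X$ and secretly picks $\mu_t^*\in[0,1]$.
2. The forecaster announces $\mu_t$ and $c_t\ge0$ with $[\mu_t-c_t,\mu_t+c_t]\subset[0,1]$.
3. Agent $t$ announces a stake $b_t\in[-1,1]$.
4. The outcome $y_t\sim\mathrm{Bernoulli}(\mu_t^*)$ is drawn and shown. The forecaster pays the agent $b_t(y_t-\mu_t)-|b_t|c_t$.

An agent with loss $l(a,y)$ who takes action $a$ can stake $b_t=l(a,1)-l(a,0)$. Her net loss is then $\mathbb E_{Y\sim\mu_t}[l(a,Y)]+|b_t|c_t$ under either outcome. We call $|b_t|c_t$ her *premium*. The forecaster's loss is
$$L_T=\sum_{t=1}^T\big(b_t(y_t-\mu_t)-|b_t|c_t\big).$$

We treat nature and the agents as a single adaptive, randomized adversary. In particular, the agents know $\mu_t^*$ and move after the forecaster. A *model class* is any nonempty set $\mathcal F$ of functions $\mathcal X\to[0,1]$. The adversary **follows** $\mathcal F$ if it picks $f\in\mathcal F$ before play and sets $\mu_t^*=f(x_t)$. The contexts and stakes remain arbitrary.

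### 2.2 Online Regression

In online regression a deterministic learner sees $x_t$, predicts $u_t\in[0,1]$, and then sees a label $z_t\in[-\frac12,\frac32]$. It **has regret $R$** if, for every sequence and every $f\in\mathcal F$,
$$\sum_{t=1}^T\big[(u_t-z_t)^2-(f(x_t)-z_t)^2\big]\le R.\tag{1}$$
The same bound then holds on every prefix, since a prefix can be extended with the labels $f(x_t)$. The minimax regret $R_T(\mathcal F)$ is the infimum of the achievable $R$. Allowing predictions outside $[0,1]$ does not change it (Appendix D.1).

Rakhlin and Sridharan (2014, Theorem 1) show that $R_T=O(\log|\mathcal F|)$ for finite classes, and $R_T=O(d\log T)$ for classes with covering numbers $(O(1)/\varepsilon)^{d}$. For sequential entropy $O(\varepsilon^{-\alpha})$, they show $R_T=O(T^{\alpha/(\alpha+2)})$ if $\alpha<2$ and $R_T=O(T^{1-1/\alpha})$ if $\alpha>2$. Sequential entropy is at most entropy in the supremum norm.

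## 3 The Cost of Insuring Unreliable Forecasts

We would like the mechanism to have three properties.

**Desideratum 1.** The forecaster's loss $L_T$ is small.

**Desideratum 2.** The total premium $\sum_t|b_t|c_t$ is small.

**Desideratum 3.** The forecasts $\mu_t$ are accurate.

We postpone the third to Section 4. The first two are linked, because the width only moves money between the two sides. Their sum is the **cost**
$$C_T:=L_T+\sum_{t=1}^T|b_t|c_t=\sum_{t=1}^Tb_t(y_t-\mu_t),\qquad \mathbb E\,C_T=\mathbb E\sum_{t=1}^Tb_t(\mu_t^*-\mu_t).$$
The **minimax cost** of a class is
$$V_T(\mathcal F)=\inf_{\text{forecaster}}\ \sup_{\text{adversary following }\mathcal F}\mathbb E\,C_T .$$
Forecasters may randomize. Some restriction on nature is necessary: if the agents know every outcome in advance, they can force expected cost $T/2$.

### 3.1 Forecasts that ignore the bets

Call a forecaster *blind* if $\mu_t$ does not depend on past stakes. Its widths may depend on them in any way. Bayesian and plug-in forecasters trained on outcomes are blind, and so is the main algorithm of Zhao and Ermon. The stakes $b_t=\operatorname{sign}(\mu_t^*-\mu_t)$ make a blind forecaster pay its entire absolute error (proof in Appendix D.2).

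**Proposition 1.** *Let $\mathcal F$ be the set of all functions $\{1,\dots,d\}\to[\frac14,\frac34]$, and let $T\ge d$. For every blind forecaster, some adversary following $\mathcal F$ forces $\mathbb E\,C_T\ge\sqrt{dT}/20$.*

### 3.2 Forecasts that learn from the bets

Our main result characterizes what is possible in general (proof in Appendix B).

**Theorem 1.** *Let $\gamma\in[0,\frac12]$, and let $\mathcal F$ be any class of functions $\mathcal X\to[\gamma,1-\gamma]$. For every $T$, writing $R_T=R_T(\mathcal F)$,*
$$\max\Big\{\frac{\gamma}{512},\ \frac{1}{3300}\sqrt{\frac{R_T}{T}}\Big\}\,R_T\ \le\ V_T(\mathcal F)\ \le\ R_T .$$
*The upper bound uses forecasters with $c_t\equiv0$. The lower bound uses adversaries whose contexts and stakes do not depend on the forecasts.*

In words, insuring a class is as hard as competing with it on arbitrary labels. Since any stake $b_t$ is the honest hedge of the loss $b_ty$, the lower bound does not even need malicious agents.

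**Corollary 1.** *For every class $\mathcal F$, $V_T(\mathcal F)=o(T)$ if and only if $R_T(\mathcal F)=o(T)$.*

A finite class therefore costs $O(\log|\mathcal F|)$ at every horizon, and the class in Proposition 1 costs $O(d\log T)$.

For a nonparametric example, take the 1-Lipschitz functions $[0,1]^k\to[\frac14,\frac34]$. When $k=1$ the cost is $O(T^{1/3})$, while the total absolute error of estimation from outcomes has order $T^{2/3}$ (Stone, 1982). When $k\ge3$ the cost is $\Theta(T^{1-1/k})$; the lower bound on $R_T$ comes from random labels $\frac12\pm1$ on $T$ grid points. This exceeds $T^{k/(k+2)}$, the total squared error of estimation from outcomes. So adversarial regret cannot be replaced by estimation error in Theorem 1.

The main difficulty is the lower bound. We would like to turn hard regression labels into stakes, and let nature use the function that fits those labels best. But that function depends on future labels, so the outcomes it generates leak information about future stakes. We handle this by playing only a random fraction $\kappa$ of the rounds. The agents' gain shrinks like $\kappa$, while the damage from the leak shrinks like $\kappa^{3/2}$.

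## 4 Forecaster Strategy

### 4.1 Regression on Outcomes and Stakes

The upper bound in Theorem 1 comes from a short reduction.

> **Algorithm 1: Insurance by Regression**
>
> Input: a regression learner with regret $R$. For $t=1,\dots,T$:
> 1. Give $x_t$ to the learner. Announce its prediction as $\mu_t$, with $c_t=0$.
> 2. Observe $b_t$ and $y_t$. Give the learner the label $z_t=y_t+b_t/2$.

**Proposition 2.** *Against any adversary, whether or not it follows $\mathcal F$, Algorithm 1 satisfies*
$$\mathbb E\,C_T+\mathbb E\sum_{t=1}^T(\mu_t-\mu_t^*)^2\le R+2\Delta_T,\qquad \Delta_T:=\inf_{f\in\mathcal F}\mathbb E\sum_{t=1}^T|\mu_t^*-f(x_t)|.$$

The proof is in Appendix B. In words, the forecaster pays once for the complexity of its model, and otherwise only for what the model misses.

Proposition 2 does not give Desideratum 3, because $C_T$ can be very negative. If every passenger insures against delay, then $b_t\equiv1$, and Algorithm 1 may overstate the delay probability by a constant forever.

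### 4.2 Post-Processing for Accuracy

Suppose we have a *base forecaster* whose predictions $p_t\in[0,1]$ we trust for accuracy. Suppose we also have an *insurer*, meaning any zero-width forecaster for Protocol 1, whose predictions $\nu_t$ have low cost. Algorithm 2 follows the insurer within a band around the base forecast. The band narrows when the outcomes favor the base forecaster and widens when they favor the insurer.

> **Algorithm 2: Post-Processing for Insurance**
>
> Set $K_0=1$. For $t=1,\dots,T$:
> 1. Receive $p_t$ and $\nu_t$ for the context $x_t$.
> 2. Announce the point $\mu_t$ of $[p_t-2/K_{t-1},\ p_t+2/K_{t-1}]$ closest to $\nu_t$, with $c_t=0$.
> 3. Set $\hat b_t=K_{t-1}(\mu_t-p_t)/2$.
> 4. Observe $b_t$ and $y_t$. Set $K_t=K_{t-1}-\hat b_t(y_t-\mu_t)$.
> 5. Give the insurer the stake $b_t'=(b_t-\hat b_t)/2$ and the outcome $y_t$.

Intuitively, each bet is split in two. The part $\hat b_t$ is fixed before the agent moves, and is paid from an account $K_t$ that cannot go negative. The remainder is passed to the insurer. Let $C_t'=\sum_{s\le t}b_s'(y_s-\nu_s)$ be the insurer's cost.

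**Theorem 2.** *On every sequence and for every $t$, Algorithm 2 satisfies*
$$C_t\le 2C_t'+1\qquad\text{and}\qquad\sum_{s=1}^t(\mu_s-y_s)^2\le\sum_{s=1}^t(p_s-y_s)^2+4\log(1+t).$$
*In particular, let the insurer be Algorithm 1, and let the base forecaster be a second copy of its learner trained on the labels $y_t$. Then against any adversary,*
$$\mathbb E\,C_T\le 2R+1+4\Delta_T,\qquad \mathbb E\sum_{t=1}^T(\mu_t-\mu_t^*)^2\le R+4\log(1+T)+\Delta_T .$$

The proof is in Appendix C. When the model holds, all three desiderata are met with two regression updates per round and no tuning.

The realized loss still fluctuates on the scale $\sqrt T$, as it would for a forecaster who announced the true probabilities. A stop-loss rule at that scale gives solvency with no assumption on nature.

**Corollary 2.** *Let $\delta\in(0,\frac12)$, $\ell=\log(1/\delta)$ and $H=2R+1+\ell+\sqrt{2T\ell}$. Run Algorithm 2 with Algorithm 1 as insurer, but announce the interval $[0,1]$ instead whenever $L_{t-1}>H$. Then $L_t\le H+1$ for all $t\le T$ on every sequence. If the adversary follows $\mathcal F$, then with probability at least $1-2\delta$ every announced interval has zero width.*

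### 4.3 What Cannot Be Improved

The additive $\log T$ in Theorem 2 is necessary, even for classes whose regret is much smaller. The proofs for this subsection are in Appendices D.3 and D.4.

**Proposition 3.** *Let $T=N16^N$. There is a class of $N+1$ functions, including the constant $\frac12$, with the following property. If a forecaster has $\mathbb E\,C_T\le2^N/8$ against every adversary following the class, then some adversary with $\mu_t^*\equiv\frac12$ forces $\mathbb E\sum_t(\mu_t-\frac12)^2\ge N/512$.*

In words, this class has $R_T=O(\log\log T)$, yet even cost $T^{1/5}$ requires squared error $\Omega(\log T)$.

Our cost bounds are one-sided: they limit the forecaster's loss. Zhao and Ermon also ask for *exactness*, meaning that the average profit vanishes. When the model holds, Theorem 2 and Cauchy–Schwarz bound the expected profit by $\sqrt{T(R+4\log(1+T))}$. For accurate forecasters, the factor $\sqrt T$ cannot be avoided.

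**Proposition 4.** *Let $\mathcal F$ consist of the constants $\frac12$ and $\frac12+\frac1{4\sqrt T}$. Suppose a forecaster has $|\mathbb E\,C_T|\le a$ and $\mathbb E\sum_t(\mu_t-\mu_t^*)^2\le Q$ against every adversary following $\mathcal F$, where $a\ge1$. Then $a(20Q+1)\ge\sqrt T/81$.*

## 5 Related Work

**Insured forecasts:** The protocol and the agents' hedge are due to Zhao and Ermon (2021). They obtain vanishing average loss with no assumption on nature. They also obtain zero width when all stakes have the same sign, by moving their width correction into $\mu_t$. We allow stakes of both signs and identify the optimal cost.

**Calibration against restricted bettors:** Defensive forecasting (Vovk et al., 2005), multicalibration (Hébert-Johnson et al., 2018) and decision calibration (Zhao et al., 2021) protect against a specified family of tests or decision rules. They restrict the bettors and leave nature free. Our cost bounds restrict nature and leave the bettors free.

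**Market making:** That prices should respond to informed orders goes back to Glosten and Milgrom (1985) and Kyle (1985). Our lower bounds borrow Kyle's idea of orders that have mean zero given the market maker's information. Touzo et al. (2020) bound the insiders' gain by an entropy, for one binary asset and a known trading model. Chen and Vaughan (2010) relate market makers to no-regret learning with linear losses.

**Optimistic estimation:** Adding a reward term to an estimation loss is the idea behind reward-biased likelihood (Kumar and Becker, 1982) and optimistic estimation (Zhang, 2022; Foster et al., 2023). Algorithm 1 uses this device with the bettor's payoff as the reward, and Proposition 5 adapts Zhang's posterior and its analysis.

**Online learning:** Lemma 1 below is the standard minimax dual of regret (Abernethy et al., 2009; Rakhlin and Sridharan, 2014). Algorithm 2 is related to the wealth and constraint reductions of Cutkosky and Orabona (2018), and to learning with very small regret to one designated benchmark (Even-Dar et al., 2008). Its extension in Appendix A clips a likelihood ratio, as in Huber (1965).

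**Our contribution:** To our knowledge, the equivalence between insurance and adversarial regression (Theorem 1), the zero-width post-processing theorems (Theorems 2 and 4) and the exact constant (Theorem 3) are new.

## 6 Case Study on Flight Delays

For a single route, let $\mathcal F$ be the constants in $[0,1]$. With projected gradient descent as its learner, Algorithm 1 becomes
$$\mu_{t+1}=\operatorname{clip}_{[0,1]}\Big(\mu_t+\frac{y_t+b_t/2-\mu_t}{t}\Big).$$
The losses are 2-strongly convex and 3-Lipschitz, so $R\le\frac94(1+\log T)$ (Hazan et al., 2007, Theorem 1). At $T=10^6$ this is below 34, as claimed in the introduction.

Now suppose the delay probability is linear in $d$ features. Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal F_d=\{x\mapsto\frac12+\langle\theta,x\rangle:\|\theta\|\le\frac12\}$. Here we can find the leading constant (proof in Appendix D.5).

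**Theorem 3.** *For fixed $d$, $V_T(\mathcal F_d)=\big(\frac d4+o(1)\big)\log T$ as $T\to\infty$.*

The worst-case bettors in the proof reveal information about $\theta$ at the same rate as the outcomes do. Betting more aggressively gives their knowledge away, and betting less aggressively lets the airline learn it for free.

## 7 Conclusion

Individual forecasts can be insured for much less than their total absolute error, with no premium and almost no loss of accuracy. The cost is governed by adversarial online regression. Two questions remain open. For classes that approach 0 or 1, Theorem 1 determines the average cost only up to a power. For general outcome spaces we prove upper bounds but no matching characterization.

## A Additional Results: General Outcomes

Let $\mathcal Y$ be any measurable space with a $\sigma$-finite reference measure. Forecasts and models are now strictly positive probability densities on $\mathcal Y$, and we write $\langle g,\mu\rangle=\int g\mu$. After seeing $\mu_t$, the agent picks any measurable $g_t:\mathcal Y\to[0,1]$, such as her loss $l(a,\cdot)$. She is paid $g_t(y_t)-\langle g_t,\mu_t\rangle$, and $C_T$ is the sum of these payments. For a model $f$, write $f_t$ for its density at the context $x_t$.

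**Proposition 5.** *Let $\mathcal F$ be countable, with a prior $\pi$ of full support. Define the insurer*
$$\nu_t=\sum_f w_t(f)f_t,\qquad w_t(f)\propto\pi(f)\prod_{s<t}\sqrt{f_s(y_s)}\,e^{\langle g_s,f_s\rangle/2}.$$
*If nature uses $f^*\in\mathcal F$, then $\mathbb E\,C_T\le2\log(1/\pi(f^*))$ for every $T$ and every betting strategy.*

*Proof.* Let $d_t(f)=\langle g_t,f_t-\nu_t\rangle\in[-1,1]$ and $h_t(f)=1-\int\sqrt{f_tf_t^*}$. Under $w_t$, the function $d_t$ has mean zero. Since $\mathrm{TV}(f_t,f_t^*)^2\le2h_t(f)$,
$$\mathbb E_{w_t}d_t^2\le\mathbb E_{w_t}\langle g_t,f_t-f_t^*\rangle^2\le2\,\mathbb E_{w_t}h_t .$$
Let $M_t=\sum_f\pi(f)\prod_{s\le t}\sqrt{f_s(y_s)/f_s^*(y_s)}\,e^{d_s(f)/2}$. Condition on everything before $y_t$ is drawn, and use $e^u\le1+u+u^2$ for $|u|\le1$. The conditional mean of $M_t/M_{t-1}$ is
$$\mathbb E_{w_t}\big[e^{d_t/2}(1-h_t)\big]\le1+\tfrac14\mathbb E_{w_t}d_t^2-e^{-1/2}\,\mathbb E_{w_t}h_t\le1 .$$
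Hence $\mathbb E\log M_T\le0$. Keeping only the term $f^*$ in $M_T$ gives $\log\pi(f^*)+\frac12\mathbb E\,C_T\le0$. ∎

**Theorem 4.** *Given any base forecaster $p_t$ and any insurer $\nu_t$, there is a forecaster $\mu_t$ with the following guarantee. Before each outcome it passes a bet $g_t':\mathcal Y\to[0,1]$ to the insurer. If $C_t'$ is the insurer's cost on these bets, then on every sequence*
$$C_t\le2C_t'+1,\qquad\sum_{s\le t}\log\frac{p_s(y_s)}{\mu_s(y_s)}\le\log(1+t).$$

*Proof.* Let $K_t=\prod_{s\le t}p_s(y_s)/\mu_s(y_s)$, with $K_0=1$. Fix a round, drop the index $t$, and write $K=K_{t-1}$. For $a\in[0,1]$, let $r_a$ be $p/\nu$ clipped to $[a,a+1/K]$.

The function $p/r_a$ is at most $p/r_0=\max(\nu,Kp)$, so its integral is continuous in $a$ by dominated convergence. The integral is at least 1 at $a=0$ and at most 1 at $a=1$. Take the least $a$ at which it equals 1, and set
$$\mu=p/r_a,\qquad \hat g=1-K(r_a-a)\in[0,1],\qquad g'=(1+g-\hat g)/2 .$$
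Where $\nu>\mu$ we have $r_a=a$ and $\hat g=1$. Where $\nu<\mu$ we have $r_a=a+1/K$ and $\hat g=0$. Therefore $\langle g-\hat g,\nu-\mu\rangle\le0$.

Since $\langle r_a,\mu\rangle=1$, we also have $\hat g(y)-\langle\hat g,\mu\rangle=K(1-r_a(y))=K_{t-1}-K_t$. It follows that
$$g(y)-\langle g,\mu\rangle=2\big(g'(y)-\langle g',\nu\rangle\big)+\langle g-\hat g,\nu-\mu\rangle+K_{t-1}-K_t .$$
Summing and using $K_t>0$ gives the first claim. Since $\hat g\in[0,1]$, we have $|K_t-K_{t-1}|\le1$. Thus $K_t\le1+t$, which is the second claim. ∎

Together, these results let any sequence model be insured at expected cost $4\log(1/\pi(f^*))+1$, with $\log(1+T)$ extra log loss. Neither bound depends on the size of $\mathcal Y$.

## B Proof of Theorem 1

### B.1 Upper bound

*Proof of Proposition 2.* Fix $f\in\mathcal F$ and write $f_t=f(x_t)$. Given everything before $y_t$ is drawn, $z_t$ has mean $\mu_t^*+b_t/2$. The expression $(\mu_t-z_t)^2-(f_t-z_t)^2$ is affine in $z_t$, so its conditional mean is
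$$(\mu_t-\mu_t^*)^2+b_t(\mu_t^*-\mu_t)-\big[(f_t-\mu_t^*)^2+b_t(\mu_t^*-f_t)\big].$$
The bracket is at most $2|\mu_t^*-f_t|$. Taking expectations in Eq. (1) proves the claim. ∎

If the adversary follows $\mathcal F$, condition on its choice of $f$. Then $\Delta_T=0$, so $V_T\le R$ for every achievable $R$, and hence $V_T\le R_T$.

### B.2 Lower bound

Zero stakes show that $V_T\ge0$, so we may assume $R_T>0$. Fix $0<r<R_T$. We first extract a hard distribution of labels.

**Lemma 1.** *There exist a finitely supported random sequence $z_{1:T}\in[-\frac12,\frac32]^T$, contexts $x_t$ determined by $z_{<t}$, and a function $F\in\mathcal F$ determined by $z_{1:T}$, with the following property. Let $m_t=\mathbb E[z_t\mid z_{<t}]$, let $\bar m_t$ be $m_t$ clipped to $[0,1]$, and let $g_t=F(x_t)-\bar m_t$. Then*
$$A:=\mathbb E\sum_t(z_t-m_t)g_t\quad\text{and}\quad Q:=\mathbb E\sum_tg_t^2\quad\text{satisfy}\quad 2A-Q>r .$$

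In particular $A>r/2$ and $Q\le2A$. Also $A\le T$, because $|g_t|\le1$ and $z_t$ has conditional variance at most 1.

**The adversary.** Fix $\kappa\in(0,1)$. The adversary privately draws $z_{1:T}$ and lets nature use $F$. It also draws independent coins $\xi_t\sim\mathrm{Bernoulli}(\kappa)$. It plays only the indices with $\xi_t=1$, in increasing order, and then fills the remaining rounds with zero stakes.

Let $O_t$ be the outcome $y_t\sim\mathrm{Bernoulli}(F(x_t))$ if $\xi_t=1$, and a blank symbol otherwise. Let $\mathcal G_t=\sigma(z_{\le t},O_{\le t})$. At a played index $t$, the context is $x_t$ and the stake is
$$b_t=\tfrac12\big(z_t-\mathbb E[z_t\mid\mathcal G_{t-1}]\big)\in[-1,1].$$
We define $b_t$ by this formula at unplayed indices too. None of these variables depends on the forecasts.

The quantity $\delta_t=\mathbb E[z_t\mid\mathcal G_{t-1}]-m_t$ measures what past outcomes have leaked about the next label. The next lemma shows that the total leak is proportional to $\kappa$.

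**Lemma 2.** *Let $\rho\in(0,\frac12]$, and let $a_t$ be $\bar m_t$ clipped to $[\rho,1-\rho]$. Then*
$$D:=\mathbb E\sum_t\delta_t^2\le\frac{4\kappa}{\rho}\,\mathbb E\sum_t(F(x_t)-a_t)^2 .$$

We finish the proof of the theorem and then prove the two lemmas.

*Proof of the lower bound.* Condition on the forecaster's private randomness, which is independent of everything above. Let $\tilde\mu_t$ be the forecast it would announce on seeing $x_t$ after the played indices before $t$. That history and $x_t$ are $\mathcal G_{t-1}$-measurable, and so is $\tilde\mu_t$.

The coin $\xi_t$ is independent of $(z_{1:T},O_{<t})$, and $\mathbb E[b_t\mid\mathcal G_{t-1}]=0$. Therefore
$$\mathbb E\,C_T=\sum_t\mathbb E\big[\xi_tb_t(F(x_t)-\tilde\mu_t)\big]=\kappa\sum_t\mathbb E\big[b_t(F(x_t)-\tilde\mu_t)\big]=\kappa\sum_t\mathbb E[b_tg_t].$$
Since $2b_t=(z_t-m_t)-\delta_t$, Cauchy–Schwarz gives
$$\mathbb E\,C_T\ge\frac\kappa2\Big(A-\sqrt{DQ}\Big).\tag{2}$$

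For the first bound, assume $\gamma>0$ and take $\rho=\gamma$ and $\kappa=\gamma/64$. Because $F(x_t)\in[\gamma,1-\gamma]$, we have $|F(x_t)-a_t|\le|g_t|$. Lemma 2 gives $D\le Q/16\le A/8$, so $\sqrt{DQ}\le A/2$. By Eq. (2),
$$\mathbb E\,C_T\ge\kappa A/4>\gamma r/512 .$$

For the second bound, take $\rho=\frac12\sqrt{A/T}$ and $\kappa=\rho/144$. Now $|F(x_t)-a_t|\le|g_t|+\rho$, so
$$\mathbb E\sum_t(F(x_t)-a_t)^2\le2Q+2T\rho^2\le\tfrac92A .$$
Lemma 2 again gives $D\le A/8$. Hence
$$\mathbb E\,C_T\ge\frac{\kappa A}{4}=\frac{A^{3/2}}{1152\sqrt T}>\frac{r^{3/2}}{3300\sqrt T}.$$
Letting $r\uparrow R_T$ proves both bounds. ∎

*Proof of Lemma 1.* For a history $h=(x_s,z_s)_{s\le T}$ of full length, set $W(h)=-\inf_f\sum_s(f(x_s)-z_s)^2$. For shorter histories, set
$$W(h)=\sup_x\ \min_{u\in[0,1]}\ \sup_z\big[(u-z)^2+W(h,x,z)\big].$$
A learner that always plays a minimizing $u$ has regret $W(\emptyset)$. Thus $W(\emptyset)\ge R_T>r$.

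Replace the supremum over $z$ by a supremum over finitely supported distributions $q$. The objective is convex and continuous in $u$ on a compact interval, and affine in $q$. By Fan's (1953) minimax theorem, the minimum and this supremum can be exchanged. For fixed $q$, the minimizing $u$ is the mean of $q$ clipped to $[0,1]$.

Starting from the empty history, choose a nearly optimal pair $(x,q)$ at each history reached, and a nearly optimal $F$ at each full history. This defines a finite tree. With small enough tolerances,
$$\mathbb E\sum_t\big[(\bar m_t-z_t)^2-(F(x_t)-z_t)^2\big]>r .$$
The summand equals $2(z_t-m_t)g_t+2(m_t-\bar m_t)g_t-g_t^2$. Its middle term is nonpositive, because $\bar m_t$ is the projection of $m_t$ onto an interval containing $F(x_t)$. ∎

*Proof of Lemma 2.* Let $P$ be the law of $(z_{1:T},O_{1:T})$. Let $\tilde P$ be the law obtained by drawing each outcome from $\mathrm{Bernoulli}(a_t)$ instead. We expand $\mathrm{KL}(P\|\tilde P)$ by the chain rule in two orders.

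First reveal all of $z_{1:T}$, which has the same law under both measures, and then the $O_t$. The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, and $a_t(1-a_t)\ge\rho/2$. So
$$\mathrm{KL}(P\|\tilde P)=\kappa\,\mathbb E\sum_t\mathrm{kl}(F(x_t),a_t)\le\frac{2\kappa}\rho\,\mathbb E\sum_t(F(x_t)-a_t)^2 .$$

Next use the order $z_1,O_1,z_2,O_2,\dots$, and discard the nonnegative terms belonging to the $O_t$. Each $a_s$ is determined by $z_{<s}$. Under $\tilde P$, therefore, $z_t$ is independent of $O_{<t}$ given $z_{<t}$. This gives
$$\mathrm{KL}(P\|\tilde P)\ge\sum_t\mathbb E\,\mathrm{KL}\big(P(z_t\in\cdot\mid\mathcal G_{t-1})\,\big\|\,P(z_t\in\cdot\mid z_{<t})\big).$$
The two laws in the $t$-th term live on an interval of length 2, and their means differ by $\delta_t$. Their total variation distance is thus at least $|\delta_t|/2$. By Pinsker's inequality their divergence is at least $\delta_t^2/2$. Hence $D\le2\,\mathrm{KL}(P\|\tilde P)$. ∎

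## C Proof of Theorem 2

*Proof of Theorem 2.* We first check by induction that the algorithm is well defined. Suppose $K_{t-1}>0$. Then $\mu_t$ lies between $p_t$ and $\nu_t$, so $\mu_t\in[0,1]$. By construction $|\hat b_t|\le1$, so $|b_t'|\le1$. Moreover,
$$K_t=K_{t-1}(1+v_t),\qquad v_t:=\tfrac12(\mu_t-p_t)(\mu_t-y_t)\in[-\tfrac12,\tfrac12],$$
so $K_t>0$. Since $|K_t-K_{t-1}|\le1$, we also have $K_t\le1+t$.

*Cost.* We have
$$b_t(y_t-\mu_t)=2b_t'(y_t-\nu_t)+(b_t-\hat b_t)(\nu_t-\mu_t)+K_{t-1}-K_t .$$
If $\nu_t>\mu_t$, then $\mu_t$ is the upper end of the band and $\hat b_t=1$. If $\nu_t<\mu_t$, then $\hat b_t=-1$. So the middle term is never positive. Summing gives $C_t\le2C_t'+1-K_t\le2C_t'+1$.

*Accuracy.* Use $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, together with $4v_t^2\le(\mu_t-p_t)^2$. Then
$$4\log(1+v_t)\ge2(\mu_t-p_t)(\mu_t-y_t)-(\mu_t-p_t)^2=(\mu_t-y_t)^2-(p_t-y_t)^2 .$$
Over the first $t$ rounds, the left sides sum to $4\log K_t\le4\log(1+t)$.

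*Expectations.* Each $b_t'$ is determined before $y_t$ is drawn, so the insurer faces a valid adversary with the same $x_t$ and $\mu_t^*$. Proposition 2 gives $\mathbb E\,C_T'\le R+2\Delta_T$, which proves the cost bound.

The accuracy inequality and Eq. (1) for the base forecaster give, for every $f$,
$$\sum_t\big[(\mu_t-y_t)^2-(f(x_t)-y_t)^2\big]\le R+4\log(1+T).$$
The $t$-th term has conditional mean $(\mu_t-\mu_t^*)^2-(f(x_t)-\mu_t^*)^2$. Finally, $(f(x_t)-\mu_t^*)^2\le|f(x_t)-\mu_t^*|$. ∎

*Proof of Corollary 2.* The interval $[0,1]$ gives a nonpositive loss, and any other round loses at most 1. Hence $L_t\le H+1$.

Now let $\mu_t^*=f_t:=f(x_t)$ and $d_t=\nu_t-f_t$. Expanding Eq. (1) on a prefix, with the labels $y_s+b_s'/2$, gives
$$C_t'\le R+\sum_{s\le t}\big[2d_s(y_s-f_s)-d_s^2\big]+\sum_{s\le t}b_s'(y_s-f_s).$$
By Hoeffding's lemma, the exponential of twice the first sum is a supermartingale. By Ville's inequality, that sum stays below $\ell/2$ with probability at least $1-\delta$. By the maximal Azuma–Hoeffding inequality, the second sum stays below $\sqrt{T\ell/2}$ with probability at least $1-\delta$.

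On both events $2C_t'+1\le H$ for all $t$. Until the stop-loss first fires, $L_t=C_t\le2C_t'+1$, so it never fires. ∎

## D Additional Proofs

### D.1 Restricting predictions to $[0,1]$

Suppose a learner predicts $u>1$. Predict 1 instead, and give the learner the label $z'=\min(z,1)$. For $v\in[0,1]$, the quantity $(1-z)^2-(v-z)^2$ is nonincreasing in $z$. So
$$(1-z)^2-(v-z)^2\le(1-z')^2-(v-z')^2\le(u-z')^2-(v-z')^2 .$$
The case $u<0$ is symmetric. The modified learner therefore inherits the original regret bound.

### D.2 Proof of Proposition 1

Let $n=\lceil T/d\rceil\le2T/d$ and $\varepsilon=1/(8\sqrt n)$. Draw the values $f(i)=\frac12\pm\varepsilon$ independently and uniformly. Cycle through the contexts, and use the stakes $b_t=\operatorname{sign}(\mu_t^*-\mu_t)$. Then $\mathbb E\,C_T=\sum_t\mathbb E|\mu_t-f(x_t)|$.

Fix $t$ and condition on the values of $f$ away from $x_t$. The two possible laws of the past outcomes have divergence at most $4n\varepsilon^2/(\frac14-\varepsilon^2)\le9/32$. By Pinsker's inequality their total variation distance is at most $3/8$. A blind $\mu_t$ depends only on the contexts, these outcomes and private randomness, so $\mathbb E|\mu_t-f(x_t)|\ge5\varepsilon/8$. The total is at least $5T/(64\sqrt n)\ge\sqrt{dT}/20$. ∎

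### D.3 Proof of Proposition 3

Let $n=16^N$ and $\varepsilon=1/(4\sqrt n)$. On $\mathcal X=\{1,\dots,N\}$, let $f_0\equiv\frac12$ and $f_i(x)=\frac12+\varepsilon\mathbf 1[x=i]$. Split time into $N$ blocks of length $n$. Block $j$ has context $j$ and stake $\beta_j=2^{j-N}$.

Scenario 0 uses $f_0$ and these stakes. Scenario $i\ge1$ uses $f_i$ and sets the stakes to zero after block $i$. Write $\mathbb E_i$ for expectation in scenario $i$, and define
$$U_j=\sum_{t\in\text{block }j}(\mu_t-\tfrac12),\qquad Q_j=\mathbb E_0\sum_{t\in\text{block }j}(\mu_t-\tfrac12)^2 .$$
Through block $i$, the likelihood ratio of scenario $i$ to scenario 0 has second moment $(1+4\varepsilon^2)^n\le2$. By Cauchy–Schwarz, $\mathbb E_iU_j\le\sqrt{2nQ_j}$ for $j\le i$. Hence
$$2^N/8\ \ge\ \mathbb E_iC_T\ \ge\ \beta_in\varepsilon-\sum_{j\le i}\beta_j\sqrt{2nQ_j}.$$
Dividing by $\beta_i\sqrt n\ge2^N$ gives $\sum_{j\le i}2^{j-i}\sqrt{2Q_j}\ge\frac18$. Summing over $i$,
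$$N/8\le2\sum_j\sqrt{2Q_j}\le2\sqrt{2N\textstyle\sum_jQ_j}.$$
Thus $\sum_jQ_j\ge N/512$. ∎

### D.4 Proof of Proposition 4

Let $\varepsilon=1/(4\sqrt T)$ and $w=\lceil80a\sqrt T\rceil\le81a\sqrt T$. Let $\mathbb E_0$ and $\mathbb E_1$ refer to the true probabilities $\frac12$ and $\frac12+\varepsilon$, with all stakes equal to 1.

Fix a window $s<t\le s+w\le T$. Let $U=\sum(\mu_t-\frac12)$ and $Q'=\mathbb E_0\sum(\mu_t-\frac12)^2$, where both sums run over the window. Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of the outcomes before the window and within it.

Consider agents who stake 1 through time $s$. They then continue through the window with a probability that depends on $y_{\le s}$, and stake 0 in all other rounds. Their expected gain differs by at most $2a$ from that of agents who always stop at $s$. Use the continuation probability $\phi=\min(1,\Lambda)$ under the first model, and $\phi/\Lambda$ under the second. This gives
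$$\mathbb E_0[\phi U]\le2a,\qquad w\varepsilon\,\mathbb E_0\phi-\mathbb E_0[\phi\Lambda'U]=\mathbb E_1\big[(\phi/\Lambda)(w\varepsilon-U)\big]\le2a .$$
Adding the two inequalities,
$$w\varepsilon\,\mathbb E_0\phi-4a\le\mathbb E_0[\phi(\Lambda'-1)U].$$

On the left, $\mathbb E_0\phi=1-\frac12\mathbb E_0|\Lambda-1|\ge1-\frac12\sqrt{e^{1/4}-1}\ge0.7$, and $4a\le0.2w\varepsilon$. On the right, $\mathbb E_0(\Lambda'-1)^2=(1+4\varepsilon^2)^w-1\le5w\varepsilon^2$, and $\mathbb E_0U^2\le wQ'$. Cauchy–Schwarz now gives $\frac12w\varepsilon\le w\varepsilon\sqrt{5Q'}$, so $Q'\ge1/20$.

There are $\lfloor T/w\rfloor$ disjoint windows. Therefore $20Q+1\ge T/w\ge\sqrt T/(81a)$. ∎

### D.5 Proof of Theorem 3

*Upper bound.* We use an online Newton step (Hazan et al., 2007) with a particular step size. Fix $\varepsilon\in(0,1)$ and let
$$M_t=\varepsilon^{-2}I+(1-\varepsilon)\sum_{s\le t}x_sx_s^\top,\qquad q_t=x_t^\top M_t^{-1}x_t\le\varepsilon^2 .$$
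Start from $\theta_1=0$, announce $\mu_t=\frac12+\langle\theta_t,x_t\rangle$, and set $r_t=y_t+b_t/2-\mu_t$. Let $\theta_{t+1}$ be the projection of $\theta_t+\frac12r_tM_t^{-1}x_t$ onto the Euclidean ball of radius $\frac12$, taken in the norm $\|\cdot\|_{M_t}$.

Let $\theta$ be the true parameter, $e_t=\mu_t^*-\mu_t$ and $\Phi_t=\|\theta_{t+1}-\theta\|_{M_t}^2$. Projection does not increase the distance to $\theta$, so
$$\Phi_t\le\Phi_{t-1}+(1-\varepsilon)e_t^2-r_te_t+\tfrac14q_tr_t^2 .$$
Given everything before $y_t$ is drawn, $r_t$ has mean $e_t+b_t/2$. Its conditional second moment is at most
$$\tfrac14+(e_t+b_t/2)^2\le\tfrac{2+\varepsilon}4+(1+1/\varepsilon)e_t^2 .$$
Since $\frac14q_t(1+1/\varepsilon)\le\varepsilon$, the total coefficient of $e_t^2$ is nonpositive. Hence
$$\tfrac12\mathbb E[b_te_t]\le\mathbb E[\Phi_{t-1}-\Phi_t]+\tfrac{2+\varepsilon}{16}\,\mathbb E\,q_t .$$
Also $(1-\varepsilon)q_t=1-\det M_{t-1}/\det M_t\le\log(\det M_t/\det M_{t-1})$. Summing over $t$ gives
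$$\mathbb E\,C_T\le\frac1{2\varepsilon^2}+\frac{2+\varepsilon}{8(1-\varepsilon)}\,d\log(1+T).$$

*Lower bound.* Fix $0<\varepsilon\le1/(8\sqrt d)$. Draw the coordinates of $\theta$ independently from the density $\varepsilon^{-1}\cos^2(\pi u/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$. This density vanishes at the endpoints and has finite Fisher information $J$. Present each basis vector for a block of $\lfloor T/d\rfloor$ rounds, and use zero stakes in any remaining rounds.

Within a block, let $\vartheta$ be the active coordinate, and let $\bar\vartheta_k$ be its posterior mean after $k$ rounds of the block. Draw the next stake from $\{-1,1\}$ with mean $2(\vartheta-\bar\vartheta_k)$. Earlier blocks carry no information about $\vartheta$. Whatever the forecast is, the expected cost of this round is therefore $2\,\mathbb E(\vartheta-\bar\vartheta_k)^2$.

Given the past and $\vartheta$, the stake and $2y-1$ are independent signs. Their means have derivative 2 in $\vartheta$ and magnitude at most $4\varepsilon$. So each round adds Fisher information at most $I_\varepsilon=8/(1-16\varepsilon^2)$.

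By the van Trees inequality (Gill and Levit, 1995), the Bayes squared error is at least the reciprocal of the sum of the prior information and the expected data information. Thus $\mathbb E(\vartheta-\bar\vartheta_k)^2\ge1/(J+kI_\varepsilon)$, and
$$\mathbb E\,C_T\ge d\sum_{k=0}^{\lfloor T/d\rfloor-1}\frac2{J+kI_\varepsilon}=(1-16\varepsilon^2)\,\frac d4\log T-O_{d,\varepsilon}(1).$$
In both bounds, divide by $\log T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎
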